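\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\opt}{\mathrm{opt}}

\title{Limit Laws for the Partial Inverse Min-Max Spanning Tree Problem under the Weighted Sum Hamming Distance on Randomly Weighted Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many edge weights must be changed, in a typical instance, before a prescribed forest $F$ lies in a min-max spanning tree? We answer this question for the complete graph $K_n$ with independent uniform weights, i.i.d.\ bounded positive modification costs, no effective bounds on the changes, and $F$ fixed in advance. The saving over rewriting all of $F$ has a compound Poisson limit when $|F|\log n/n$ converges, and a normal limit when this ratio tends to infinity. For unit costs, increasing weights starts to pay when $|F|$ has order $n/\log\log n$, and we find the limiting probability that it does. For unit costs and a spanning tree $F$, the expected number of changes is
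\[
n-\sqrt{\tfrac12 n\log n}\,\Bigl(1+\frac{0.9961\ldots+o(1)}{(\log n)^{2/3}}\Bigr),
\]
and the largest new weight in $F$ fluctuates around $1/2$ on the scale $(\log n)^{-1/3}$ according to Chernoff's distribution. With random costs of mean one, the behaviour for spanning trees changes when the variance of the costs reaches one.
\end{abstract}

\section{Introduction}

In a partial inverse optimization problem, part of a solution is prescribed, and the data must be altered at least cost so that this part extends to an optimal solution. Under the weighted sum Hamming distance, each altered parameter incurs a fixed cost, however far it moves. With unit costs, the optimal value is the number of data entries that must be wrong if the prescribed choice is right.

The underlying problem here is the min-max spanning tree problem, which asks for a spanning tree whose heaviest edge is as light as possible. Liu and Yao \cite{LY} solved its inverse version under the weighted sum Hamming distance. In the partial inverse version a forest $F$ is prescribed. This version was solved under the $l_1$-norm by Tayyebi and Sepasian \cite{TS}, and under the bottleneck Hamming distance by Dong, Li and Yang \cite{DLY}. Recently Dong, Li and Kong \cite{DLK} gave an $O(|V|^4)$ algorithm for the weighted sum Hamming distance (abbreviated as PInvMMST$_{WSH}$). Their algorithm tries each candidate $p$ for $w^*(F)$, the largest new weight in $F$. It lowers the heavier edges of $F$ to $p$, and raises to $p$ a minimum cut of the graph $G(p)$ of edges lighter than $p$.

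Thus two kinds of changes compete, and it is natural to ask how the competition usually ends. What does an optimal solution cost, where does $w^*(F)$ lie, and when is the minimum cut needed at all? We study these questions on the complete graph with independent random weights. This is the model of Frieze's $\zeta(3)$ theorem \cite{Fr} and of Janson's central limit theorem \cite{Ja} for the minimum spanning tree. We know of no earlier probabilistic analysis of PInvMMST$_{WSH}$.

Two lines of earlier work are closest to ours. The first concerns the random graph $G(p)$. Erd\H{o}s and R\'enyi \cite{ER} located the thresholds for each fixed edge connectivity, Bollob\'as \cite{Bo} found the law of the extreme degrees, and Bollob\'as and Thomason \cite{BT} related connectivity to minimum degree. We need estimates of this kind with capacities, and at a value of $p$ chosen after the data are seen. The second line concerns the maximum of an empirical process with a curved drift. Its location obeys the cube root asymptotics of Chernoff \cite{Ch} and Kim and Pollard \cite{KP}. Its height has a correction in the mean, known from Daniels' fibre bundle model \cite{Da,Sm,DS}. Our main step is to reduce PInvMMST$_{WSH}$ to such a maximum, with an error smaller than that correction, for all forests of linear size. The role of the sample size is then played by $\log n$, and the final passage to the limit follows \cite{KP}.

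Table \ref{tab} gives the first-order answers for unit costs. Theorem \ref{value} gives the limit law of the saving in every range, for i.i.d.\ bounded costs. For forests of linear size, Theorem \ref{star} shows that with high probability all increased edges meet at one vertex. For these forests, Theorem \ref{cube} gives the law of $w^*(F)$ and the second term of the mean, as long as the typical value of $w^*(F)$ stays away from $1$. Corollary \ref{tree} gives the mean for spanning trees without that restriction. Finally, for unit costs and $|F|\sim\eta n/\log\log n$, Theorem \ref{queue} shows that decreasing weights alone is optimal with limiting probability $(1-\eta)e^{\eta}$ if $\eta<1$, and $0$ otherwise.

\begin{table}[ht]
\centering
\caption{Unit costs on $K_n$, with $L=\log n$. Apart from the first row, the entries are asymptotic equivalents in probability. In the third row, $s>0$ solves $\alpha s=1-e^{-s}$. In the fourth, $y\ge0$ is fixed.}\label{tab}
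\medskip
\begin{tabular}{lll}
\toprule
$k=|F|$ & $k-\opt$ & $w^*(F)$\\
\midrule
$k\sim\nu n/L$ & Poisson with mean $\nu$ in the limit & at most $(1+o(1))L/n$\\[2pt]
$n/L\ll k\ll n$ & $kL/n$ & $L/n$\\[2pt]
$k\sim\alpha n$, $0<\alpha<1$ & $L/s$ & $L/\bigl(ns(\alpha-e^{-s})\bigr)$\\[2pt]
$k=n-(y+o(1))\sqrt{nL}$ & $\frac12\bigl(\sqrt{y^2+2}-y\bigr)\sqrt{nL}$ & $\frac12\bigl(1-y/\sqrt{y^2+2}\bigr)$\\[2pt]
$k=n-1$ & $\sqrt{nL/2}$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{pre} defines the model and writes the optimal value in terms of a maximum over $p$. Section \ref{cuts} bounds the minimum cut of $G(p)$ from both sides. Section \ref{loc} uses these bounds to locate $w^*(F)$ for forests of linear size. Section \ref{laws} proves the limit laws, and Section \ref{con} concludes.

\section{Preliminary}\label{pre}

Fix a random variable $C$ with $0<C\le b$ and $\E C=1$, and let $m=\E C^2\ge1$. Unit costs correspond to $m=1$.

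\begin{definition}
A \textbf{random instance of PInvMMST$_{WSH}$} consists of $K_n=(V,E)$, a deterministic forest $F$ with $k=k(n)\ge1$ edges, weights $w(e)$ uniform on $[0,1]$, and costs $c(e)$ distributed as $C$, all independent. A function $w^*:E\to[0,1]$ is feasible if some min-max spanning tree for $w^*$ contains $F$. Its cost is the sum of $c(e)$ over the edges with $w^*(e)\ne w(e)$. The least such cost is $\opt$, and the \textbf{saving} is
\[
S=c(F)-\opt,\qquad\text{where } c(F)=\sum_{e\in F}c(e).
\]
\end{definition}

We write $p^*=w^*(F)=\max_{e\in F}w^*(e)$ for an optimal solution $w^*$. Optimal solutions need not be unique, and our results hold for every measurable choice. Throughout,
\[
N=n-1,\qquad L=\log n,\qquad \alpha=k/N,
\]
and $n$ is large. ``With high probability'' (whp) means with probability tending to $1$, and $\Rightarrow$ denotes convergence in distribution. The positive constants $K$ and $c_0$ may change from line to line. They, and the constants implied by $O(\cdot)$ and $\asymp$, do not depend on $n$ or $p$.

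\begin{theorem}[\cite{DLY}; see {\cite[Theorem 1]{DLK}}]\label{char}
A forest $F$ of a connected graph lies in a min-max spanning tree for $w^*$ exactly when the edges with $w^*(e)<w^*(F)$ form a disconnected spanning subgraph.
\end{theorem}

Let $G(p)$ be the spanning subgraph of edges with $w(e)<p$. Let $\lambda(p)$ be its minimum cut capacity with respect to $c$, so that $\lambda(p)=0$ if $G(p)$ is disconnected. Put
\[
A(p)=\sum_{e\in F:\,w(e)\le p}c(e),\qquad \bar A(p)=A(p)-kp,\qquad X(p)=A(p)-\lambda(p).
\]
The next lemma restates the reduction of \cite{DLK} in our setting.

\begin{lemma}\label{formula}
We have $S=\max_{0\le p\le1}X(p)=X(p^*)$. An optimal solution decreases the edges of $F$ heavier than $p^*$, increases the edges of a minimum cut of $G(p^*)$, and changes nothing else.
\end{lemma}

\begin{proof}
A feasible solution with $w^*(F)=p$ decreases every edge of $F$ heavier than $p$. By Theorem \ref{char}, it also increases every edge of some cut of $G(p)$, possibly an empty one. So it costs at least $c(F)-X(p)$. Conversely, for any $p$, give weight $p$ to the edges of $F$ heavier than $p$ and to the edges of a minimum cut of $G(p)$. Then $w^*(F)\le p$, and the edges lighter than $p$ form a disconnected graph. This solution is feasible and costs $c(F)-X(p)$. The last assertion follows because costs are positive.
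\end{proof}

The formula depends only on the order of the weights. Hence $\opt$ has the same law for any continuous weight distribution with unrestricted changes.

For an integer $j\ge0$, let $\tau_j$ be the largest $p$ for which $G(p)$ is not $(j+1)$-edge-connected.

\begin{theorem}[Erd\H{o}s and R\'enyi \cite{ER}]\label{er}
For each fixed $j\ge0$, the variable $N\tau_j-L-j\log L$ is bounded in probability.
\end{theorem}

We also use two standard facts about empirical processes. First, $c(e)\mathbf 1[w(e)<p]/p$ is a martingale as $p$ decreases from $1$, because given $w(e)<p$ the weight is uniform on $[0,p)$. Sums of these processes over edges are martingales too, and so is $A(p)/p$. The second fact is a maximal inequality.

\begin{lemma}\label{moment}
For every interval $Q\subseteq[0,1]$ of length $x$,
\[
\E\sup_{p,q\in Q}|\bar A(p)-\bar A(q)|^4\le K\bigl((kx)^2+kx\bigr).
\]
\end{lemma}

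\begin{proof}
It suffices to fix $q$ as the left end of $Q$. By symmetrization, at the price of a constant factor we may replace $\bar A(p)-\bar A(q)$ by $\sum_{e\in F}\epsilon_ec(e)\mathbf 1[q<w(e)\le p]$, with independent random signs $\epsilon_e$. Given $w$ and $c$, these are the partial sums of $B$ independent centred terms bounded by $b$, where $B$ is binomial with parameters $k$ and $x$. The inequalities of Doob and Khintchine bound the conditional fourth moment of their maximum by $KB^2$.
\end{proof}

\section{Minimum cut of $G(p)$}\label{cuts}

In this section we compare $kp-\lambda(p)$ with a deterministic concave function. The capacity that one edge contributes to $G(p)$ is $\xi=c(e)\mathbf 1[w(e)<p]$. For $s>0$ define
\[
\psi(s)=1-\E e^{-sC},\qquad \Lambda(p,s)=-N\log\E e^{-s\xi}=-N\log(1-p\psi(s)),
\]
\begin{equation}\label{gdef}
\Gamma(p,s)=kp-\frac{\Lambda(p,s)-L}{s},\qquad g(p)=\inf_{s>0}\Gamma(p,s),\qquad \gamma_n=\max_{0\le p\le1}g(p)=g(p_n).
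\end{equation}
The function $g$ is finite because $\Lambda\le Nps$. As an infimum of continuous concave functions, it is concave and has a maximizer $p_n$.

Let $\E_s$ and $\Var_s$ refer to Cram\'er's tilted law of $\xi$, whose density with respect to the original law is $e^{-s\xi}/\E e^{-s\xi}$. Then $\partial_s\Lambda=N\E_s\xi$ and $\partial_s^2\Lambda=-N\Var_s\xi$. So
\[
I(p,s):=\Lambda-s\,\partial_s\Lambda=\int_0^s rN\Var_r\xi\,dr
\]
is nonnegative and nondecreasing in $s$, and
\begin{equation}\label{ident}
\Gamma=kp-N\E_s\xi+\frac{L-I}{s},\qquad \partial_s\Gamma=\frac{I-L}{s^2}.
\end{equation}
In particular, $g(p)=\Gamma(p,s)$ whenever $I(p,s)=L$.

\begin{lemma}\label{lower}
For each $q\in(0,1]$ and $s>0$ there is a random variable $T\ge0$, with $\PP(T>t)\le Ke^{-t}$ for an absolute constant $K$, such that the following holds for all $p\in[q,1]$. Every cut of $G(p)$ has capacity at least
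\[
\frac pq\cdot\frac{\theta(\Lambda(q,s)-L)-T}{s},
\]
where $\theta=1$. For cuts with at least two vertices on each side, the bound also holds with $\theta=3/2$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(q,s)$, fix $t\ge0$ and $\theta$, and put $x=(\theta(\Lambda-L)-t)/s$. We bound the probability that some cut in question has capacity below $px/q$ for some $p\ge q$. We may assume $x>0$, so $\Lambda>L$.

Consider a cut whose smaller side has $r$ vertices, and let $D(p)$ be its capacity. It is a sum of $r(n-r)=N(1+\omega_r)$ terms, where $\omega_r=(r-1)(N-r)/N$. Note that $\omega_r\ge1/2$ for $2\le r\le n/2$, so $1+\omega_r\ge\theta$ in both cases. As $p$ decreases, $\exp(-sqD(p)/p)$ is a submartingale. Doob's inequality gives
\[
\PP\bigl(D(p)<px/q\text{ for some }p\ge q\bigr)\le e^{sx-(1+\omega_r)\Lambda}\le e^{-t-(1+\omega_r)L}.
\]
There are at most $e^{rL}/r!$ such cuts. So the total probability is at most
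\[
e^{-t}\sum_{1\le r\le n/2}\frac{e^{r(r-1)L/N}}{r!}.
\]
The terms with $r<10$ are bounded. Each other term is at most $e^{rf(r)}$, where $f(r)=(r-1)L/N+1-\log r$. The function $f$ is convex, and for large $n$ it is at most $-1$ at both $r=10$ and $r=n/2$. Thus the sum is bounded. Take $T$ to be the least $t\ge0$ for which all the inequalities hold.
\end{proof}

We will apply this lemma on a \emph{grid}, meaning a set of $O(L^2)$ points running from $1/n$ to $1$ whose consecutive ratios are at most $1+1/L$. Choose $s(q)>0$ for each grid point $q$, and let $T_{\max}$ be the largest of the corresponding variables $T$. A union bound gives $\E T_{\max}=O(\log L)$. If $p\ge1/n$ and $q$ is the largest grid point not exceeding $p$, then
\begin{equation}\label{grid}
kp-\lambda(p)\le\frac pq\,\Gamma(q,s(q))+\frac{2T_{\max}}{s(q)}.
\end{equation}

For the opposite bound we look for one vertex of small degree. Let $n_1=\lceil n/L\rceil$.

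\begin{lemma}\label{upper}
There is a process $\lambda^+(p)\ge\lambda(p)$, independent of the weights and costs on $F$, with the following property. Suppose that $I(p,s)=L-2r$ with $r\ge L^{1/4}$. Suppose also that a sum of $n-n_1$ independent tilted copies of $\xi$ lies within $r/s$ of its mean with probability at least $1/L$. Then
\[
kp-\E\lambda^+(p)\ge\Gamma(p,s)-3r/s-n_1p\min\{1,ms\}-3b-1.
\]
\end{lemma}

\begin{proof}
At least half of the vertices have degree at most $3$ in $F$. Fix a set $U$ of $n_1$ of them. Resample the weights and costs on $F$ independently. Let $\lambda^+(p)$ be $3b$ plus the least weighted degree of a vertex of $U$ in the resampled graph $G(p)$. Then $\lambda^+\ge\lambda$, and $\lambda^+$ has the required independence.

In the resampled graph, let $D_v$ be the capacity between $v\in U$ and $V\setminus U$. These variables are independent. Put $y=(n-n_1)\E_s\xi$. Changing measure on the event $|D_v-y|\le r/s$ gives
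\[
\PP(D_v\le y+r/s)\ge\frac1L\exp\Bigl(sy-r-\frac{n-n_1}{N}\Lambda\Bigr)\ge\frac1L e^{-r-I}=\frac{e^r}{nL}.
\]
Hence $\min_vD_v>y+r/s$ with probability at most $\exp(-e^r/L^2)\le n^{-2}$. Since $D_v\le bn$, we get $\E\min_vD_v\le y+r/s+1$.

The minimizing vertex is independent of the edges inside $U$, which add $(n_1-1)p$ to its expected degree. Therefore
\[
\E\lambda^+(p)\le N\E_s\xi+(n_1-1)(p-\E_s\xi)+r/s+3b+1.
\]
Finally, $\E_s\xi\ge p\,\E[Ce^{-sC}]\ge p\max\{0,1-ms\}$, and (\ref{ident}) gives $kp-N\E_s\xi=\Gamma-2r/s$.
\end{proof}

\section{Location of $w^*(F)$}\label{loc}

In this section $\liminf\alpha>0$. Over this range $p_n$ varies from order $L/n$ to order $1$. To treat all cases together, put
\[
\sigma=1-\alpha+\sqrt{L/N},\qquad \rho=\frac{L}{N\sigma^2}\in(0,1].
\]
These will be the orders of $s$ and of $p_n$, respectively. It suffices to prove each limit theorem along some subsequence of every subsequence. We therefore assume that $(\sigma,\rho)\to(\sigma_0,\rho_0)$. Then $\sigma_0<1$, and $\sigma_0\rho_0=0$ because $\sigma^2\rho=L/N$.

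The function $\psi$ is strictly concave, and $\psi(s)/s$ decreases from $1$ to $0$. For $0<a<1$, let $s_a$ be the positive root of $\psi(s)=as$.

\begin{lemma}\label{shape}
For large $n$ the maximizer $p_n$ is unique, $\gamma_n\asymp L/\sigma$, and $m-p_n\asymp1$. There are a closed interval $P\subseteq[0,1]$, containing all $p\in[0,1]$ with $|p-p_n|\le c_0\rho$, and a function $s(p)\asymp\sigma$ on $[0,1]$, such that:
\begin{enumerate}[(1)]
\item on $P$ we have $p\asymp\rho$, $-g''\asymp L/(\sigma\rho^2)$, and $g^{(i)}=O(L/(\sigma\rho^i))$ for $0\le i\le3$;
\item for $p\in P$ we have $I(p,s(p))=L$, and there is $s'\asymp\sigma$ with $I(p,s')=L-2L^{1/4}$ and $N\Var_{s'}\xi\asymp L/\sigma^2$;
\item on the closure of $[0,1]\setminus P$ we have $\Gamma(p,s(p))\le\gamma_n-c_0(L/\sigma)(1+p/\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p=\rho t$, $s=\sigma z$ and $h_n(t)=(\sigma/L)g(\rho t)$. Taylor's formula for $\Lambda$ in $s$, with $1-\alpha=\sigma(1-\sqrt\rho)$, gives
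\begin{equation}\label{H}
H(t,z):=\frac\sigma L\Gamma(\rho t,\sigma z)=-(1-\sqrt\rho)\,t+\frac1z\Bigl(1+\int_0^z(z-r)v(t,r)\,dr\Bigr),
\end{equation}
where
\[
v(t,r)=\frac{\Var_{\sigma r}\xi}{\rho}=\frac{-t\psi''(\sigma r)}{1-\rho t\psi(\sigma r)}-\frac{\rho t^2\psi'(\sigma r)^2}{(1-\rho t\psi(\sigma r))^2}.
\]
Also $I/L=\int_0^z r\,v(t,r)\,dr$. The denominators equal $1$ when $\sigma\rho=0$. So these formulas define smooth functions of $(t,z,\sigma,\sqrt\rho)$ near every point with $z>0$ and $(\sigma,\rho)=(\sigma_0,\rho_0)$. We first examine $h(t)=\inf_zH(t,z)$ at the limiting parameters.

\emph{Case 1: $\sigma_0=0$.} Here $v=mt-\rho_0t^2$ does not depend on $r$. The infimum is attained at $z=\sqrt{2/v}$, and
\begin{equation}\label{case1}
h(t)=-(1-\sqrt{\rho_0})\,t+\sqrt{2(mt-\rho_0t^2)},\qquad h''(t)=-m^2(2v)^{-3/2}.
\end{equation}
Thus $h$ has a unique maximizer $t_0$ on $\{t\ge0:\rho_0t\le1\}$. Since $h'(0+)=\infty$, both $t_0$ and $h(t_0)$ are positive. Differentiation shows that
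\begin{equation}\label{half}
\rho_0t_0\le m/2,
\end{equation}
so $v>0$ at $t_0$. Let $z_0$ be the minimizing $z$ at $t_0$.

\emph{Case 2: $\sigma_0>0$ and $\rho_0=0$.} With $a=1-\sigma_0$ we have
\[
H(t,z)=\frac{at}{\sigma_0}+\frac1z-\frac{t\psi(\sigma_0z)}{\sigma_0^2z}.
\]
Both first derivatives vanish at
\begin{equation}\label{case2}
z_0=\frac{s_a}{\sigma_0},\qquad t_0=\frac{\sigma_0^2}{\psi(s_a)-s_a\psi'(s_a)},\qquad\text{and}\quad h(t_0)=\frac{\sigma_0}{s_a}.
\end{equation}
At this point $v>0$, $H_{zz}=v/z_0$, $H_{tt}=0$ and $H_{tz}>0$. Hence $h'(t_0)=0$ and $h''(t_0)=-H_{tz}^2/H_{zz}<0$.

In both cases $\partial_z(I/L)=zv>0$ at $(t_0,z_0)$. By the implicit function theorem, for a small fixed $\delta>0$ and $|t-t_0|\le\delta$, the equations $I=L$ and $I=L-2L^{1/4}$ have solutions $z$ near $z_0$. The first solution depends smoothly on $(t,\sigma,\sqrt\rho)$. If $\rho_0t_0<1$, take $\delta$ so small that $\rho_0(t_0+\delta)<1$. Define
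\[
P=[\rho(t_0-\delta),\rho(t_0+\delta)]\cap[0,1],
\]
and on $P$ let $s(p)$ be $\sigma$ times the first solution. This gives (2). By (\ref{ident}), $g(p)=\Gamma(p,s(p))$ on $P$. So for $\rho t\in P$ and $0\le i\le3$,
\begin{equation}\label{conv}
h_n^{(i)}(t)=h^{(i)}(t)+O\bigl(|\sigma-\sigma_0|+|\sqrt\rho-\sqrt{\rho_0}|\bigr).
\end{equation}
For small $\delta$ this gives (1). Together with the concavity of $g$, it shows that $p_n$ is unique, $p_n/\rho\to t_0$ and $\sigma\gamma_n/L\to h(t_0)$. In both cases $\lim p_n=\rho_0t_0\le m/2$, so $m-p_n\asymp1$.

Outside $P$, let $s(p)$ be its value at the nearer endpoint $q$ of $P$. Such an endpoint is at distance $\asymp\rho$ from $p_n$. The concave function $\Gamma(\cdot,s(q))$ has the same value and derivative at $q$ as $g$, so $\Gamma(p,s(q))\le g(q)+g'(q)(p-q)$. By (1), $g(q)\le\gamma_n-c_0L/\sigma$, and the tangent falls away from $P$ with slope at least $c_0L/(\sigma\rho)$ in absolute value. This proves (3).
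\end{proof}

We can now remove the random graph from the problem. Define
\[
\widehat X(p)=\bar A(p)+g(p),\qquad \widehat S=\max_{p\in P}\widehat X(p).
\]
These depend only on the data on $F$. The maximum exists because $A$ is upper semicontinuous.

\begin{lemma}\label{decouple}
We have $\E|S-\widehat S|=O(L^{1/4}/\sigma)$. Moreover, whp $p^*\in P$ and $\widehat X(p^*)\ge\widehat S-L^{0.3}/\sigma$.
\end{lemma}

\begin{proof}
Apply (\ref{grid}) with the function $s(\cdot)$ of Lemma \ref{shape} and a grid containing the endpoints of $P$. Let $R=K(1+T_{\max})/\sigma$ with $K$ large, so that $\E R=O(\sigma^{-1}\log L)$. For $p\in P$, Lemma \ref{shape}(1) gives $(p/q)g(q)=g(p)+O(1/\sigma)$. Hence
\begin{equation}\label{inside}
X(p)\le\widehat X(p)+R\qquad(p\in P).
\end{equation}
For $p\notin P$, Lemma \ref{shape}(3) gives
\[
kp-\lambda(p)\le\gamma_n+R-2c_0(L/\sigma)(1+p/\rho)
\]
with a smaller $c_0$. This also holds for $p<1/n$, where $kp\le1$ and $p/\rho\le1$.

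With this $c_0$, let
\[
R'=\sup_{0\le p\le1}\bigl(\bar A(p)-\bar A(p_n)-c_0(L/\sigma)(1+p/\rho)\bigr)_+.
\]
Split $[0,1]$ into the ranges $2^j\le1+p/\rho<2^{j+1}$. The $j$th range and $p_n$ lie in an interval of length $O(2^j\rho)$, and $k\rho\asymp L/\sigma^2$. Lemma \ref{moment} and the inequality $(x-y)_+\le x^4/y^3$ for $y>0$ give
\[
\E R'\le K\sum_{j\ge0}\frac{(2^jL/\sigma^2)^2}{(2^jL/\sigma)^3}=O\Bigl(\frac1{\sigma L}\Bigr).
\]
Since $\widehat S\ge\bar A(p_n)+\gamma_n$, we obtain
\begin{equation}\label{outside}
X(p)\le\widehat S+R+R'-c_0L/\sigma\qquad(p\notin P).
\end{equation}
By (\ref{inside}) and (\ref{outside}), $\E(S-\widehat S)_+=O(\sigma^{-1}\log L)$.

Next let $p\in P$. We apply Lemma \ref{upper} with $r=L^{1/4}$ and the value $s'$ of Lemma \ref{shape}(2). The tilted sum has bounded terms and standard deviation $\asymp\sqrt L/\sigma$. By the Berry--Esseen theorem, it lies within $r/s'$ of its mean with probability at least $c_0L^{-1/4}-KL^{-1/2}\ge1/L$. Also $n_1ps'=O(1/\sigma)$ and $\Gamma\ge g$. Therefore
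\[
kp-\E\lambda^+(p)\ge g(p)-KL^{1/4}/\sigma\qquad(p\in P).
\]
Let $\hat p$ be the least maximizer of $\widehat X$ on $P$. It is independent of $\lambda^+$, and $S\ge A(\hat p)-\lambda^+(\hat p)$. Hence $\E S\ge\E\widehat S-KL^{1/4}/\sigma$. The identity $|x|=2x_+-x$ now gives the first assertion. The second follows from $X(p^*)=S$, (\ref{inside}), (\ref{outside}) and Markov's inequality.
\end{proof}

It remains to look at $\widehat X$ near $p_n$. Put
\begin{equation}\label{scales}
\kappa_n=-g''(p_n),\qquad \ell_n=(km/\kappa_n^2)^{1/3},\qquad \beta_n=\kappa_n\ell_n^2=\sqrt{km\ell_n}.
\end{equation}
Lemma \ref{shape} gives $\ell_n\asymp\rho L^{-1/3}$ and $\beta_n\asymp L^{1/3}/\sigma$. Thus both errors in Lemma \ref{decouple} are $o(\beta_n)$. For $x$ with $p_n+\ell_nx\in P$, define
\[
W_n(x)=\frac{\bar A(p_n+\ell_nx)-\bar A(p_n)}{\beta_n},\qquad Y_n(x)=W_n(x)+\frac{g(p_n+\ell_nx)-\gamma_n}{\beta_n},
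\]
and let $x^*=(p^*-p_n)/\ell_n$.

\begin{lemma}\label{local}
The following statements hold.
\begin{enumerate}[(1)]
\item $S=\gamma_n+\bar A(p_n)+\beta_n(\max Y_n+\epsilon_n)$, where $\E|\epsilon_n|\to0$.
\item For each large fixed $B$, the variables $\max_{|x|\le B}Y_n$ have bounded fourth moments. They differ from $\max Y_n$ by $O(B^{-4})$ in mean, uniformly in $n$.
\item $x^*$ is bounded in probability, and $\max Y_n-Y_n(x^*)\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{decouple} gives (1) and the second half of (3). Since $k\ell_n\to\infty$, Lemma \ref{moment} gives $\E\sup_{|x|\le y}W_n(x)^4\le Ky^2$ for $y\ge1$. By Lemma \ref{shape}(1), $Y_n(x)\le W_n(x)-c_0x^2$. Splitting into dyadic ranges as before,
\[
\E\sup_{|x|\ge B}(Y_n(x)+1)_+\le\sum_{j\ge0}\frac{K(2^{j+1}B)^2}{(c_04^jB^2-1)^3}=O(B^{-4}).
\]
As $Y_n(0)=0$, this proves (2). It also shows that, with probability $1-O(B^{-4})$, we have $Y_n<-1/2$ throughout $|x|\ge B$. Since $Y_n(x^*)\ge-1/2$ whp, (3) follows.
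\end{proof}

\section{Limit laws for PInvMMST$_{WSH}$}\label{laws}

\subsection{The optimal value}

We now allow forests of any size. The numbers $\gamma_n$ and $p_n$ are those of (\ref{gdef}).

\begin{theorem}\label{value}
Consider a random instance of PInvMMST$_{WSH}$.
\begin{enumerate}[(1)]
\item If $kL/n\to\nu<\infty$, then $S\Rightarrow C_1+\dots+C_\Pi$, where $\Pi$ is Poisson with mean $\nu$, the $C_i$ are distributed as $C$, and all are independent.
\item If $kL/n\to\infty$, then $S/\gamma_n\to1$ and $p^*/p_n\to1$ in probability, and
\[
\frac{S-\gamma_n}{\sqrt{kp_n(m-p_n)}}\Rightarrow\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that either Section \ref{loc} applies or $\alpha\to0$.

In the first case, $\bar A(p_n)$ is a sum of bounded independent terms with total variance $kp_n(m-p_n)\asymp L/\sigma^2$. So it is asymptotically normal. Its standard deviation is much larger than $\beta_n$ and much smaller than $\gamma_n$. As $\ell_n=o(p_n)$, assertion (2) follows from Lemma \ref{local}.

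From now on $\alpha\to0$. Fix $\varepsilon\in(0,1)$ and put $q_\pm=(1\pm\varepsilon)L/N$. Choose a constant $s'$ with $(1+\varepsilon)\psi(s')>1$. Since $\Lambda\ge Np\psi$, Lemma \ref{lower} at $(q_+,s')$ shows that whp $\lambda(p)\ge c_0Np$ for all $p\ge q_+$, where $c_0$ depends on $\varepsilon$. By Doob's inequality, $A(p)/p$ reaches $c_0N$ on $[q_+,1]$ with probability at most $\alpha/c_0$. So whp $X<0=X(0)$ on $[q_+,1]$. By Theorem \ref{er}, whp $X=A$ on $[0,q_-]$. Consequently, whp
\begin{equation}\label{window}
p^*<q_+,\qquad S=\max_{q_-\le p\le q_+}X(p),\qquad A(q_-)\le S\le A(q_+).
\end{equation}
If $\alpha L\to\nu$, then $\PP(A(q_-)\ne A(q_+))\le2\varepsilon\nu+o(1)$. Since $\varepsilon$ is arbitrary, $S=A(L/N)$ whp. The Poisson limit theorem gives (1).

Suppose that $\alpha L\to\infty$, and let $s=s_\alpha$. Then $s\to\infty$ and $\alpha s=\psi(s)\to1$. By dominated convergence, $s\psi'(s)\to0$ and $s^2\psi''(s)\to0$. Expanding the logarithm in $\Lambda$ gives $\Gamma(p,s)\le L/s$ for all $p$. For $p\le1/2$ it also gives
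\[
\Gamma(p,s)\ge(L-Np^2)/s,\qquad I(p,s)=Np\bigl(\psi(s)-s\psi'(s)+O(p)\bigr).
\]
So $I(p,s)=L$ at some $p\sim L/N$, where $g(p)=\Gamma(p,s)$. It follows that
\begin{equation}\label{sparse}
\gamma_n=L/s+o(1)\sim\alpha L,\qquad p_n\sim L/N.
\end{equation}
The second relation holds because $g(p)\le kp$ for $p<1$ (let $s\to\infty$ in (\ref{gdef})), while $g(p)\le\Gamma(p,s')<0$ for $p\ge q_+$.

Use (\ref{grid}) with this $s$ at every grid point, and use $kp\le\alpha$ for $p<1/n$. We obtain
\begin{equation}\label{sup}
\sup_p\,(kp-\lambda(p))\le L/s+K\alpha(1+T_{\max}).
\end{equation}
Choose $p'\sim L/N$ with $I(p',s)=L-2\sqrt L$. At $p'$ we have $s^2N\Var_s\xi\le2Np's^2|\psi''(s)|=o(L)$. By Chebyshev's inequality, Lemma \ref{upper} applies with $r=\sqrt L$, and gives $kp'-\E\lambda(p')\ge L/s-K(\alpha\sqrt L+1)$. Combined with (\ref{sup}), this yields
\[
\E|kp'-\lambda(p')-L/s|=O(\alpha\sqrt L+1)=o(\sqrt{\alpha L}).
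\]
By (\ref{window}) and (\ref{sup}), the variable $S-\gamma_n$ therefore lies between $\bar A(p')$ and $\sup_{[q_-,q_+]}\bar A$, up to errors that are $o(\sqrt{\alpha L})$ in probability. By Lemma \ref{moment}, the gap between these bounds has mean at most $K\sqrt{\varepsilon\alpha L}$ for large $n$, with $K$ independent of $\varepsilon$. Letting $\varepsilon\to0$ shows that $(S-\gamma_n-\bar A(p'))/\sqrt{\alpha L}\to0$ in probability.

The variable $\bar A(p')$ is asymptotically normal, with variance $\sim m\alpha L\sim kp_n(m-p_n)$. This proves the assertions about $S$. Finally, whp $A(q_-)\le(1-\varepsilon/2)\alpha L<S$, so $q_-<p^*<q_+$.
\end{proof}

\subsection{Fluctuations of $w^*(F)$ and the mean}

Let $W$ be a two-sided standard Brownian motion. The process $W(x)-x^2/2$ almost surely has a unique maximizer $\zeta$ \cite{KP}, and the law of $2^{-2/3}\zeta$ is Chernoff's distribution. The constants
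\[
M=\E\max_{x\in\mathbb R}\bigl(W(x)-x^2/2\bigr)=0.9961\ldots,\qquad M^-=\E\max_{x\le0}\bigl(W(x)-x^2/2\bigr)=0.6955\ldots
\]
can be expressed through Airy functions \cite{DS,JLM}.

\begin{theorem}\label{cube}
Suppose that $\liminf k/n>0$ and $\limsup p_n<1$. The second condition is automatic if $m<2$ or $\limsup k/n<1$. Then, with $\ell_n$ and $\beta_n$ as in (\ref{scales}),
\[
\E\,\opt=k-\gamma_n-(M+o(1))\beta_n,
\qquad
\Bigl(\frac{S-\gamma_n}{\sqrt{kp_n(m-p_n)}},\ \frac{p^*-p_n}{\ell_n}\Bigr)\Rightarrow(Z,\zeta),
\]
where $Z$ is standard normal and independent of $\zeta$. Moreover, $\ell_n/p_n\asymp L^{-1/3}$ and $\beta_n/\gamma_n\asymp L^{-2/3}$.
\end{theorem}

\begin{proof}
We work along a subsequence as in Section \ref{loc}. There $p_n\to\rho_0t_0$. This limit is at most $m/2$ in Case 1, by (\ref{half}), and is $0$ in Case 2. This proves the remark on the hypotheses. The orders of $\ell_n/p_n$ and $\beta_n/\gamma_n$ follow from Lemma \ref{shape}.

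As $p_n$ stays away from $1$, the domain of $Y_n$ exhausts $\mathbb R$ and $g'(p_n)=0$. By Taylor's formula and Lemma \ref{shape}(1),
\[
Y_n(x)=W_n(x)-x^2/2+O(|x|^3L^{-1/3}).
\]
The increments of $\bar A$ over intervals $Q$ and $Q'$ have covariance $k(m|Q\cap Q'|-|Q||Q'|)$. So the covariances of $W_n$ converge to those of $W$. The correlation of $W_n(x)$ with $\bar A(p_n)$ is $O(\sqrt{\ell_n/\rho})$, which tends to $0$. Since the summands are bounded and $\beta_n\to\infty$, the multivariate central limit theorem gives
\begin{equation}\label{fclt}
\Bigl(\frac{\bar A(p_n)}{\sqrt{kp_n(m-p_n)}},\,W_n\Bigr)\Rightarrow(Z,W)
\end{equation}
in finite-dimensional distributions, with $Z$ and $W$ independent.

For the increments $\Delta,\Delta'$ of $\bar A$ over disjoint intervals $Q,Q'$, expanding the product gives $\E[\Delta^2\Delta'^2]\le Kk^2|Q||Q'|$. Hence, for $x_1\le x_2\le x_3$,
\[
\E\bigl[(W_n(x_2)-W_n(x_1))^2(W_n(x_3)-W_n(x_2))^2\bigr]\le K(x_3-x_1)^2.
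\]
This is the moment criterion for tightness \cite[Theorem 13.5]{Bi}. The limit is continuous, so by Skorokhod's representation we may regard the convergence in (\ref{fclt}) as almost sure and uniform on bounded intervals.

By Lemma \ref{local}(3), $x^*$ is bounded in probability and nearly maximizes $Y_n$. The limit process has a unique maximizer, so $x^*\Rightarrow\zeta$ jointly with (\ref{fclt}). Lemma \ref{local}(2) gives $\E\max Y_n\to M$, on letting first $n$ and then $B$ tend to infinity. Now apply Lemma \ref{local}(1), together with $\E\bar A(p_n)=0$ and $\E c(F)=k$.
\end{proof}

For a spanning tree, rewriting all of $F$ and rewriting all edges at one vertex have the same expected cost $n-1$. The choice of $w^*(F)$ is then decided by fluctuations alone, and so it depends on the variance $m-1$ of the costs.

\begin{cor}\label{tree}
Let $F$ be a spanning tree. Then $p^*\to\min\{m/2,1\}$ in probability, and
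\[
\frac{n-\E\,\opt}{\sqrt{nL}}=o(L^{-2/3})+
\begin{cases}
\dfrac m{\sqrt2}\,\bigl(1+ML^{-2/3}\bigr),& m<2,\\[8pt]
\sqrt2\,\bigl(1+M^-L^{-2/3}\bigr),& m=2,\\[4pt]
\sqrt{2(m-1)},& m>2.
\end{cases}
\]
If $m<2$, then also $L^{1/3}(2p^*/m-1)\Rightarrow\zeta$.
\end{cor}

\begin{proof}
Here $\rho=1$ and $\sigma=\sqrt{L/N}$. By (\ref{case1}), $h(t)=\sqrt{2t(m-t)}$ and $t_0=\min\{m/2,1\}$. Theorem \ref{value} gives $p^*\to t_0$, and (\ref{conv}) gives $\gamma_n=\sqrt{NL}\,(h(t_0)+O(\sigma))$. For $m\le2$ we have $h(t_0)=m/\sqrt2$ and $h''(t_0)=-2\sqrt2/m$. Hence
\[
\ell_n\sim\frac m2L^{-1/3},\qquad \beta_n\sim\frac m{\sqrt2}\sqrt{nL}\,L^{-2/3}.
\]
For $m<2$, the result now follows from Theorem \ref{cube}.

For $m\ge2$, Lemma \ref{local} still applies, and $W_n\Rightarrow W$ on $(-\infty,0]$ by the proof of (\ref{fclt}). It remains to find the limit of $\E\max Y_n$.

If $m=2$, then $h'(1)=0$. By (\ref{conv}), both $1-p_n$ and $h_n'(p_n)$ are $O(\sigma)$. So the right end of the domain of $Y_n$ and the linear coefficient $g'(p_n)\ell_n/\beta_n$ are both $O(\sigma L^{1/3})=o(1)$. By Lemma \ref{moment}, the part $x>0$ of the domain is negligible. Thus $\E\max Y_n\to M^-$.

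If $m>2$, then $h'(1)>0$. So $p_n=1$ and $Y_n(x)\le W_n(x)-c_0L^{1/3}|x|$. Thus $\E\max Y_n\to0$, while $\beta_n\asymp\sqrt{nL}\,L^{-2/3}$.
\end{proof}

\subsection{The increased edges}

\begin{theorem}\label{star}
If $\liminf k/n>0$, then whp all edges increased by the optimal solution meet at one vertex.
\end{theorem}

\begin{proof}
We work as in Section \ref{loc} and put $\varphi(p)=kp-g(p)$. On $P$, with $s=s(p)$,
\[
\varphi(p)=(\Lambda(p,s)-L)/s=N\E_s\xi\asymp N\rho=L/\sigma^2,\qquad |\varphi'(p)|=O(N).
\]
So there is a fixed $\varepsilon>0$ such that $q=(1-\varepsilon)p_n$ lies in $P$ and $\varphi(q)\ge0.9\,\varphi(p_n)$. Whp $p^*\ge q$. By Lemma \ref{lower} with $\theta=3/2$, whp every cut of $G(p^*)$ with at least two vertices on each side has capacity at least $1.3\,\varphi(p_n)$. On the other hand, Lemma \ref{decouple} and $p^*/p_n\to1$ show that whp
\[
\lambda(p^*)=\varphi(p^*)+\widehat X(p^*)-S\le\varphi(p^*)+\widehat S-S\le1.1\,\varphi(p_n).
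\]
Hence every minimum cut of $G(p^*)$ separates a single vertex. Lemma \ref{formula} completes the proof.
\end{proof}

\begin{remark}
For such forests no minimum cut computation is needed whp. Sort the weights, sweep $p$ upwards, keep the weighted degrees of $G(p)$ in a heap, and maximize $A(p)$ minus the least degree. This takes $O(n^2\log n)$ time. The resulting solution is always feasible, and by Theorem \ref{star} it is optimal whp.
\end{remark}

We finally ask when any weight has to be increased. Let $\opt^-$ be the least cost of a feasible solution with $w^*\le w$.

\begin{theorem}\label{queue}
Suppose that all costs equal $1$ and that $k\log\log n/n\to\eta\in[0,\infty]$. If $\eta\ge1$, then $\opt^--\opt\to\infty$ in probability. If $\eta<1$, then $\opt^--\opt\Rightarrow J$, where
\[
\E z^J=\frac{(1-\eta)(1-z)}{e^{\eta(z-1)}-z}\qquad(0\le z<1).
\]
In particular, $\PP(\opt^-=\opt)\to(1-\eta)e^\eta$ for $\eta<1$.
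\end{theorem}

\begin{proof}
By Theorem \ref{char}, a feasible $w^*\le w$ has $w^*(F)\le\tau_0$. The construction in Lemma \ref{formula} increases nothing at $p=\tau_0$. So $\opt^-=k-A(\tau_0)$. With unit costs, $\tau_j$ is the largest $p$ with $\lambda(p)\le j$. Therefore
\[
\opt^--\opt=\max_{j\ge0}R_j,\qquad R_j=A(\tau_j)-A(\tau_0)-j.
\]
If $\eta=\infty$, Theorem \ref{er} shows that whp $[\tau_0,\tau_1]$ contains a fixed interval of length $(\log L)/(3N)$. Hence $R_1\to\infty$ in probability.

Let $\eta<\infty$, so that $\alpha\to0$. Put $q_j=(L+j\log L)/N$. For fixed $B$, the expected number of weights of $F$ within $B/N$ of $q_j$ tends to $0$. So Theorem \ref{er} gives $A(\tau_j)=A(q_j)$ whp for each fixed $j$. Thus $(R_j)$ converges in finite-dimensional distributions to a random walk with steps $\Pi-1$, where $\Pi$ is Poisson with mean $\eta$. For $\eta\ge1$ the supremum of this walk is infinite, which proves the first assertion.

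For $\eta<1$ we must exclude large $j$. Choose $\varepsilon>0$ and $a<1$ with $\eta(1+2\varepsilon)<a$. For $j\ge1$ put
\[
q=\frac{L+(1+\varepsilon)j\log L}{N},\qquad s=(1+\varepsilon/2)\log L.
\]
If $q\le1$, then $\psi(s)\ge1-1/L$ gives
\[
\Lambda(q,s)-L-sj\ge Nq(1-1/L)-L-sj>(\varepsilon/4)\,j\log L.
\]
So Lemma \ref{lower} gives $\PP(\tau_j\ge q)\le KL^{-\varepsilon j/4}$. This bound is trivial if $q>1$. Summing over $j$ and using Theorem \ref{er}, we see that whp
\[
N\tau_0\ge L-\varepsilon\log L\qquad\text{and}\qquad N\tau_j\le L+(1+\varepsilon)j\log L\quad\text{for all }j\ge1.
\]
On this event, $A(\tau_j)-A(\tau_0)$ is at most the number of weights of $F$ in a deterministic interval. That number is binomial with mean at most $aj$, so it reaches $j$ with probability at most $e^{-c_0j}$. Hence the probability that $R_j\ge0$ for some $j>B$ is at most $Ke^{-c_0B}+o(1)$. It follows that $\max_jR_j$ converges in distribution to the maximum $J$ of the walk, which is finite.

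The law of $J$ comes from the classical Pollaczek--Khinchine calculation for the M/D/1 queue. Conditioning on the first step shows that $J$ is distributed as $(J+\Pi-1)_+$, with $\Pi$ independent of $J$. Thus
\[
z\,\E z^J=e^{\eta(z-1)}\,\E z^J-(1-z)\PP(J+\Pi=0).
\]
Solving for $\E z^J$ and letting $z\to1$ gives $\PP(J+\Pi=0)=1-\eta$, and the formula follows.
\end{proof}

As an example, we derive Table \ref{tab}. For unit costs, $m=1$ and $\psi(s)=1-e^{-s}$. The first two rows follow from Theorem \ref{value}, (\ref{window}) and (\ref{sparse}). For $k\sim an$ with $0<a<1$, formula (\ref{case2}) gives $\gamma_n\sim L/s_a$ and $np_n\sim L/(s_a(a-e^{-s_a}))$, which is the third row. For $k=n-(y+o(1))\sqrt{nL}$ we have $\sqrt{\rho_0}=1/(1+y)$. By (\ref{case1}), the limits of $\gamma_n/\sqrt{nL}$ and $p_n$ are then the maximum and the maximizer of
\[
\sqrt{2p(1-p)}-yp.
\]
These give the fourth row, and $y=0$ gives the fifth.

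\section{Conclusion}\label{con}

We have described the typical behaviour of PInvMMST$_{WSH}$ on the complete graph with independent weights and i.i.d.\ bounded costs. With unit costs, forests much smaller than $n/\log\log n$ are best handled by decreasing weights only. Forests of linear size also call for increases at a single vertex. For a spanning tree with unit costs, each kind of change accounts for about half of the work. The second-order terms involve small powers of $\log n$, so they are asymptotic statements and need not be accurate for moderate $n$. Other host graphs, unbounded costs, and binding lower and upper bounds on the changes are not covered by our results.

\end{document}
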